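# Extreme Points of Invariant Bodies and the Joint Spectral Radius of Algebraic Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the extreme points of invariant bodies of a finite family of nonsingular $d\times d$ matrices, each of which is a real multiple of a matrix with algebraic entries. Let $\hat\rho$ be the joint spectral radius, and let $r$ be the largest $k$ for which the $k$th exterior powers have joint spectral radius $\hat\rho^k$. We prove that the box dimension of the set of extreme points can exceed $r-1$ only because of exact algebraic coincidences, called resonances, among exponentially many products acting in an exterior power.

Suppose in addition that $r=1$, and that either $d=2$ or the family has no resonances. Then, for some $\alpha<1$, every invariant body is approximated with accuracy $\varepsilon$ by a polytope with at most $\exp(C\ln^\alpha\frac1\varepsilon)$ vertices. The joint spectral radius is computed with the same bound on the number of operations. This bound grows more slowly than every power of $1/\varepsilon$. The constants depend on the family.

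## I. INTRODUCTION

Let $\mathcal A=\{A_1,\dots,A_s\}$ be a family of linear operators in $\mathbb R^d$, $d\ge2$. For a word $w=w_1\dots w_n$ put $A_w=A_{w_1}\cdots A_{w_n}$. The joint spectral radius (JSR) of the family is
$$\hat\rho=\lim_{n\to\infty}\ \max_{w\in\{1,\dots,s\}^n}|A_w|^{1/n},$$
where $|\cdot|$ denotes the Euclidean norm of a vector or an operator. By a *body* we mean a convex compact set with nonempty interior, symmetric about the origin. For a body $X$ let $\bar AX=\mathrm{Conv}\,(A_1X\cup\dots\cup A_sX)$. A body $M$ is *invariant* if $\bar AM=\hat\rho M$.

Every irreducible family has an invariant body, and Protasov's geometric algorithm for the JSR is based on this fact [1], [2]. For accuracy $\varepsilon$ it uses polytopes with $O(\varepsilon^{(1-d)/2})$ vertices, and in the plane it takes $O(\varepsilon^{-3/2})$ operations. That number of vertices is what a Euclidean ball requires. It is natural to ask how many an invariant body really needs.

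If the family has a dominant product with a real leading eigenvalue, there is an invariant polytope [3]. In general there is none. For instance, the pair
$$\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad c\begin{pmatrix}1&0\\1&1\end{pmatrix}\tag{1}$$
violates the finiteness conjecture for suitable real $c$ [4], and then has no invariant polygon. Protasov suggested that the boundaries of invariant bodies are in general of a fractal nature [1, Remark 2], and Kozyakin pointed out how little is known about their geometry [5].

*Definition 1:* A family is *algebraic* if all its operators are nonsingular and $A_i=c_iB_i$, where the $c_i$ are arbitrary real numbers and the matrices $B_i$ have real algebraic entries. The *rank* $r$ of a family is the largest $k\le d$ such that the family $\{\wedge^kA_i\}$ has JSR equal to $\hat\rho^k$.

All families of nonsingular rational matrices are algebraic, and so is the pair (1) for every $c\ne0$. The condition $r=1$ is the rank one property of [7]. It is an open condition and holds, for example, for positive matrices. In the plane it means that $|\det A_i|<\hat\rho^2$ for all $i$.

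We prove that if the set $\mathrm{ext}\,M$ of extreme points of an invariant body of an algebraic family has upper box dimension greater than $r-1$, then exponentially many products are in exact resonance (Theorem 1). For algebraic families of rank one that are planar or nonresonant, the dimension is zero. For these families we replace the powers of $1/\varepsilon$ in the bounds of [1] by $\exp(C\ln^\alpha\frac1\varepsilon)$ with $\alpha<1$ (Theorems 2 and 3). In every dimension $d\ge3$, resonances can produce extreme sets of dimension $d-2$.

The closest earlier result known to us is due to Bochi and Rams [6]. They proved that Lyapunov-optimizing measures have zero entropy for dominated $2\times2$ families satisfying a non-overlapping condition. We need neither domination nor non-overlapping, and we work in any dimension, but we assume algebraicity. Theorem 1 is modelled on Hochman's theorem that a dimension drop for self-similar sets on the line with algebraic parameters forces exact overlaps [9]. His inverse theorem is not used here.

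Section II introduces resonances. Section III contains the counting inequality on which the rest of the paper depends. It is applied to extreme points in Section IV, to approximation by polytopes in Section V, and to computing the JSR in Section VI.

## II. RESONANCES

A *flat* is an affine subspace of any dimension, possibly a single point.

*Definition 2:* A set of words is *resonant* if its words are permutations of one another and there is a flat $F\not\ni0$ whose image $A_vF$ is the same for all words $v$ of the set. A family is *nonresonant* if, in each resonant set, all words give the same operator.

If $A_vF=A_{v'}F$ and $\dim F=j$, then $A_v-A_{v'}$ maps the $(j+1)$-dimensional span of $F$ into a $j$-dimensional space, so it is singular. Conversely, a nonzero vector of its kernel can serve as $F$. Thus a family is nonresonant exactly when
$$\det(A_v-A_{v'})\ne0$$
for every word $v$ and every permutation $v'$ of it with $A_v\ne A_{v'}$.

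*Example 1:* Take a totally real cyclic extension of $\mathbb Q$ of degree $d$, a generator $\tau$ of its Galois group, and an inert prime $\ell$. Let $Y$ be the cyclic permutation matrix with one of its ones replaced by $\ell$. Together with the matrices $\mathrm{diag}(a,\tau a,\dots,\tau^{d-1}a)$, it generates a cyclic division algebra over $\mathbb Q$ [14, Ch. 15], which is dense in the space of real $d\times d$ matrices. Every family of nonzero real multiples of its nonzero elements is algebraic and nonresonant. So such families are dense in every dimension.

In the plane resonances may occur, but they have a very simple form.

*Lemma 1:* For nonsingular operators in $\mathbb R^2$, the products given by a resonant set lie on one straight line in the space of matrices.

*Proof:* Fix a word $v_0$ of the set. The operators $A_{v_0}^{-1}A_v$ preserve $F$ and have determinant 1. If $F$ is a point $x$, then in a basis beginning with $x$ they all have the form $\left(\begin{smallmatrix}1&t\\0&1\end{smallmatrix}\right)$. If $F$ is a line $\{x:u(x)=1\}$, their transposes fix $u$, and the same argument applies. ∎

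Next we show that, for an algebraic family, a sufficiently accurate approximate resonance is exact. It is convenient to replace flats by linear subspaces of $\mathbb R^{d+1}=\mathbb R^d\oplus\mathbb R$. Put $\hat A_v=A_v\oplus1$ and $e=(0,1)$. Let $P_V$ denote the orthogonal projector onto a subspace $V$, and set
$$\theta(V,U)=|P_V-P_U|,\qquad \omega(V)=|P_Ve|\cdot|e-P_Ve|.$$

*Lemma 2:* For an algebraic family there is $D>0$ with the following property. Let $Q$ be a set of words of length $n$ that are permutations of one another. Suppose that subspaces $V,V'\subset\mathbb R^{d+1}$ satisfy $\omega(V)>0$ and
$$\theta(V,\hat A_v^{-1}V')\le\omega(V)e^{-Dn}\qquad\text{for all }v\in Q.$$
Then $Q$ is resonant.

*Proof:* Fix $v_0\in Q$ and put $G_v=A_v^{-1}A_{v_0}$ and $E_v=G_v-I$. The factors $c_i$ cancel in $G_v$. Hence its entries lie in a fixed number field, have a common denominator of size $e^{O(n)}$, and have all conjugates bounded by $e^{O(n)}$. Throughout this proof the implied constants depend only on the family.

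Let $\mathcal E$ be the real linear span of all nonempty products of the $E_v$. We claim that $I\notin\mathcal E$.

Write $P=P_V$, $\gamma=\omega(V)e^{-Dn}$ and $\Delta(Z)=|(I-P)ZP|$. Then $\Delta$ is a seminorm, $\Delta(I)=0$, and
$$\Delta(ZZ')\le\Delta(Z)|Z'|+|Z|\Delta(Z').$$
The operator $G_v\oplus1$ maps $\hat A_{v_0}^{-1}V'$ onto $\hat A_v^{-1}V'$, and both subspaces are $\gamma$-close to $V$. Therefore
$$\Delta(E_v\oplus0)=\Delta(G_v\oplus1)\le2\gamma\,|G_v\oplus1|.$$
Consequently $\Delta(E\oplus0)\le\gamma e^{O(n)}$ for every product $E$ of between 1 and $d^2$ of the operators $E_v$.

Such products span $\mathcal E$, because the span of products of length at most $k$ grows strictly with $k$ until it stabilizes. Choose a basis among them. If $I\in\mathcal E$, Cramer's rule expresses the coordinates of $I$ as ratios of determinants of order at most $d^2$. A nonzero determinant of this kind has absolute value at least $e^{-O(n)}$: clear its denominator and take the field norm. So the coordinates are bounded by $e^{O(n)}$, and
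$$\omega(V)=\Delta(ee^T)=\Delta(I\oplus0)\le\gamma e^{O(n)}.$$
This is impossible for large $D$, which proves the claim.

The set $I+\mathcal E$ is thus a semigroup not containing zero. Take an element of minimal rank in it and a nonzero vector $x$ in its range. No element of the semigroup annihilates $x$, since otherwise the rank could be lowered. Hence the flat $F=(I+\mathcal E)x$ does not contain the origin. Each $G_v$ maps $F$ into itself, and so onto itself. This gives $A_vF=A_{v_0}F$. ∎

## III. THE NUMBER OF EXTREMAL PRODUCTS

In this section the family is algebraic. We write $\sigma_1\ge\sigma_2\ge\dots$ for singular values. Fix $H\ge1$ and $\kappa>0$. A *chain of norms* is a sequence $\|\cdot\|_0,\dots,\|\cdot\|_N$ such that
$$H^{-1}|x|\le\|x\|_t\le H|x|,\qquad \|A_ix\|_{t-1}\le\|x\|_t$$
for all $x$, $i$ and admissible $t$. The main example is a single norm in which all $\|A_i\|\le1$.

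A word $w$ of length $N$ is *tight* if
$$\max_{\|x\|_N\le1}\|A_wx\|_0\ \ge\ 1-He^{-\kappa N},\tag{2}$$
and if both its prefix and its suffix $v$ of length $\lfloor N/3\rfloor$ satisfy
$$\sigma_2(A_v)\le He^{-\kappa N}.\tag{3}$$

The next proposition expresses an alternative. Either the beginning of a tight word strongly restricts its end, or a block in the middle belongs to one of a few resonant sets.

*Proposition 1:* There are an integer $K\ge3d$, depending on $\mathcal A$ and $\kappa$, and a number $N_0\ge2K$, depending also on $H$, with the following property. Let $W$ be a set of words of length $N\ge N_0$ that are tight for one chain of norms. Put
$$n=\lfloor N/K\rfloor,\qquad t_i=\lfloor N/3\rfloor+in,\quad i=0,\dots,d.$$
Let $a_i$ be the number of different prefixes of length $t_i$ of words of $W$, and $b_i$ the number of different suffixes of length $N-t_i$. Suppose that, for each $i<d$, every resonant set of subwords occupying the positions $t_i+1,\dots,t_{i+1}$ has at most $q$ elements. Then for every $T\ge1$, with $B=9^d$,
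$$\#W\ \le\ \frac{3d^2}{T}\max_i a_ib_i\ +\ d^2\,T^{B}(n+1)^s\,q\,\max_{i<d}a_ib_{i+1}.\tag{4}$$

*Proof:* Enlarge the constant of Lemma 2 so that $|A_i^{-1}|\le e^D$ for all $i$. Choose $K\ge3d$ with $K>(4d+1)D/\kappa$, and put
$$\gamma=\frac{e^{-Dn}}{4H^2},\qquad \delta_\nu=\gamma^{4d+1-2\nu},\qquad T_\nu=T^{3^\nu},\qquad 0\le\nu\le2d.$$
Then $\delta_\nu\le\gamma\le\frac14$, and $e^{-\kappa N}/\delta_0\to0$ as $N\to\infty$.

Call a subspace $V\subset\mathbb R^{d+1}$ *outer at time $t$* if $|\tau|\le\|x\|_t$ for all $(x,\tau)\in V$. Every subspace of an outer subspace is outer. If $V$ is outer at time $t$ and $v$ has length $n$, then $\hat A_v^{-1}V$ is outer at time $t+n$.

*Step 1: vectors attached to suffixes.* Let $L$ and $R_*$ be the prefix and the suffix of length $t_0$ of a word in $W$. By (3),
$$A_L=y\otimes u+O(e^{-\kappa N}),\qquad A_{R_*}=z\otimes\varphi+O(e^{-\kappa N}),$$
where $y\otimes u$ is the operator $x\mapsto u(x)y$. We choose $y,u$ depending only on $L$, and $z,\varphi$ depending only on $R_*$. Normalize them so that $u$ has norm 1 with respect to $\|\cdot\|_{t_0}$ and $\|z\|_{N-t_0}=1$. The norms of $y$ at time $0$ and of $\varphi$ at time $N$ are then at most $1+O(e^{-\kappa N})$.

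For a suffix $R=vR_*$ put $x_R=A_vz$ and $\hat x_R=(x_R,1)$. We have $|x_R|\le H$ and $\hat x_{v'R}=\hat A_{v'}\hat x_R$.

If $w=LR\in W$, then $A_w=u(x_R)\,y\otimes\varphi+O(e^{-\kappa N})$. So (2) gives $|u(x_R)|=1-O(e^{-\kappa N})$. For large $N_0$ this means that $\hat x_R$ lies within $\delta_0$ of the graph of $u$ or of $-u$. These two graphs are $d$-dimensional, outer at time $t_0$, and determined by $L$.

*Step 2: levels.* For each $i$ we sort the $b_i$ suffixes of length $N-t_i$ as follows. Take $j=1,\dots,d$ in turn and write $\nu=i+d-j$. Suppose that some $j$-dimensional subspace, outer at time $t_i$, is within $\delta_\nu$ of $\hat x_R$ for more than $b_i/T_\nu$ suffixes $R$ not yet assigned. Assign these suffixes to that subspace and give them *level* $j$. Repeat as long as possible, then pass to the next $j$. The suffixes left at the end receive level $d+1$.

The construction has two properties, again with $\nu=i+d-j$.

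(P1) At most $T_\nu$ subspaces are used at level $j$.

(P2) Any $j$-dimensional subspace that is outer at time $t_i$ is within $\delta_\nu$ of $\hat x_R$ for at most $b_i/T_\nu$ suffixes $R$ of level greater than $j$.

Property (P2) also holds for $j=0$, since $|\hat x_R|\ge1$.

*Step 3: counting.* A word of $W$ determines the levels $j_0,\dots,j_d$ of its suffixes. By Step 1 and (P2), at most $2a_0b_0/T$ words have $j_0=d+1$.

For any other word the sequence $j_0,\dots,j_d$ cannot be strictly decreasing. Let $i$ be the first index with $j_{i+1}\ge j_i$, and put $j=j_i\le d$. There are $d^2$ possible pairs $(i,j)$. Fix one, and let $\nu=i+d-j\le2d-2$.

Write $w=LvR$, where now $L$ has length $t_i$ and $v$ has length $n$. Let $V'$ be the subspace to which $vR$ was assigned, and put $U=\hat A_v^{-1}V'$. The subspace $U$ is $j$-dimensional and outer at time $t_{i+1}$, and
$$\mathrm{dist}(\hat x_R,U)\le e^{Dn}\delta_\nu\le\delta_{\nu+1}.$$

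*Case 1: $j_{i+1}>j$.* Given $Lv$ and $V'$, property (P2) leaves at most $b_{i+1}/T_{\nu+1}$ choices for $R$. By (P1), the number of such words is at most
$$a_{i+1}b_{i+1}T_\nu/T_{\nu+1}\le a_{i+1}b_{i+1}/T.$$

In the remaining cases $j_{i+1}=j$. Let $V$ be the subspace to which $R$ was assigned, so that $\mathrm{dist}(\hat x_R,V)\le\delta_{\nu+1}$.

*Case 2: $\theta(V,U)>\gamma$.* Since $\dim V=\dim U$, there is a unit vector $f\perp U$ with $|P_Vf|>\gamma$. We have $|\langle f,P_V\hat x_R\rangle|\le2\delta_{\nu+1}$, and therefore
$$\mathrm{dist}(\hat x_R,\,V\cap f^\perp)\le\delta_{\nu+1}+2\delta_{\nu+1}/\gamma\le\delta_{\nu+2}.$$
The outer subspace $V\cap f^\perp$ has dimension $j-1$ and can be chosen depending only on $v,V,V'$. By (P1) and (P2), the number of such words is at most
$$a_{i+1}b_{i+1}T_\nu T_{\nu+1}/T_{\nu+2}\le a_{i+1}b_{i+1}/T.$$

*Case 3: $\theta(V,U)\le\gamma$.* For $(x,\tau)\in V$ we have $1\le|1-\tau|+H|x|$, so $|e-P_Ve|\ge(1+H^2)^{-1/2}$. Also
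$$|P_Ve|\,(1+H^2)^{1/2}\ge\langle e,P_V\hat x_R\rangle\ge\tfrac34.$$
Hence $\omega(V)\ge1/(4H^2)$, and Lemma 2 applies. Once $V$, $V'$ and the number of occurrences of each letter in $v$ are fixed, the possible words $v$ form a resonant set. So there are at most $T_\nu T_{\nu+1}(n+1)^sq\le T^B(n+1)^sq$ choices for $v$, and at most $a_ib_{i+1}$ choices for $L$ and $R$.

Adding these estimates gives (4). ∎

*Remark 1:* Step 2 is related to the fact that a dense incidence graph of points and hyperplanes contains a large complete bipartite subgraph [10]. Here the incidences are approximate, and we compare the resulting subspaces at several positions in a word.

## IV. EXTREME POINTS OF INVARIANT BODIES

From now on the family is algebraic and has an invariant body $M$. The latter is automatic for irreducible families. In the proofs we normalize $\hat\rho=1$ and write $\|\cdot\|$ for the norm with unit ball $M$, so that $\|A_i\|\le1$.

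Call a word $w$ of length $n$ *reduced* if $A_w$ is a vertex of the convex hull of all products of length $n$, and $w$ is the lexicographically first word of length $n$ with this product.

*Lemma 3:* Every subword of a reduced word is reduced. For any body $X$, each extreme point of $\bar A^nX$ has the form $A_wx$, where $x\in X$ and $w$ is a reduced word of length $n$.

*Proof:* Let $w=LvR$. The linear map $Z\mapsto A_LZA_R$ is injective. So if $A_v$ is a convex combination of other products, then so is $A_w$. If $v$ can be replaced by an earlier word with the same product, then so can $w$. This proves the first assertion.

Every product is a convex combination of products given by reduced words. Hence $\bar A^nX$ is the convex hull of the sets $A_wX$ with $w$ reduced, and each of its extreme points belongs to one of them. ∎

Let $\mathcal W_n$ be the set of reduced words of length $n$ with $\|A_w\|=1$. These sets are nonempty, and their union is closed under taking subwords. In particular, the limit
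$$h=\lim_{n\to\infty}\frac1n\ln\#\mathcal W_n$$
exists.

Let $\Omega$ be the shift space of infinite sequences all of whose subwords lie in this union. It is nonempty by compactness, and its topological entropy equals $h$. To see the latter, fix $\ell$. There is $\ell'$ such that every word of $\mathcal W_\ell$ that can be continued by $\ell'$ letters can be continued indefinitely. Thus $\#\mathcal W_n\le s^{\ell+\ell'}p_\ell^{\,n/\ell}$, where $p_\ell$ is the number of words of length $\ell$ occurring in $\Omega$. So $h$ is at most the entropy, and the reverse inequality is obvious.

Suppose that $r<d$. Since $\sigma_{r+1}(A_w)^{r+1}\le|\wedge^{r+1}A_w|$, we can fix $\kappa>0$ such that all words of length $n$ satisfy
$$\sigma_{r+1}(A_w)=O(\epsilon_n),\qquad \epsilon_n=e^{-4\kappa n}.\tag{5}$$
By Lemma 3, every extreme point of $M$ lies in $A_wM\cap\partial M$ for some $w\in\mathcal W_n$. By (5), this set is within $O(\epsilon_n)$ of the section of $\partial M$ by an $r$-dimensional subspace. Such sections are uniformly bi-Lipschitz images of the sphere $S^{r-1}$. Hence the number of balls of radius $\epsilon_n$ needed to cover $\mathrm{ext}\,M$ is
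$$O\big(\#\mathcal W_n\cdot\epsilon_n^{\,1-r}\big).\tag{6}$$

*Theorem 1:* Let $M$ be an invariant body of an algebraic family of rank $r$. Suppose that the upper box dimension of $\mathrm{ext}\,M$ exceeds $r-1$. Then $r<d$, and there are $k\in\{1,\dots,r\}$ and $c>0$ with the following property. For every sufficiently large $n$, there is a set of at least $e^{cn}$ words of length $n$, with pairwise different products, that is resonant for the family $\{\wedge^kA_i\}$.

*Proof:* The boundary of $M$ has dimension $d-1$, so $r<d$. By (6), $h>0$. We use the variational principle, the subadditive ergodic theorem and the Shannon–McMillan–Breiman theorem [15].

The space $\Omega$ carries an ergodic measure $\mu$ of entropy $h$. For almost every sequence the limits
$$\chi_j=\lim_{n\to\infty}\frac1n\ln\sigma_j(A_{w_1\dots w_n})$$
exist and do not depend on the sequence. We have $\chi_1=0$, and $\chi_{r+1}<0$ by (5). Let $k\le r$ be the number of zero exponents, and put $A_i'=\wedge^kA_i$.

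The family $\{A_i'\}$ is algebraic and has bounded products. So there is a norm with $\|A_i'\|'\le1$ for all $i$. The top Lyapunov exponent of this family is
$$0=\inf_n\frac1n\int\ln\|A'_{w_1\dots w_n}\|'\,d\mu.$$
Therefore $\|A_w'\|'=1$ for every word of positive measure. Its second Lyapunov exponent is $\chi_{k+1}<0$.

Apply Proposition 1 to $\{A_i'\}$, with the constant chain $\|\cdot\|'$ and with $-\chi_{k+1}/4$ in place of $\kappa$. Take $N=Kn$, and let $W$ consist of the tight words of length $N$ that have positive measure. Condition (2) holds for all words of positive measure, and (3) holds with probability tending to 1. Hence $\mu(W)\to1$, and $\#W\ge e^{hN-o(N)}$.

On the other hand, $\#\mathcal W_t=e^{ht+o(t)}$, so
$$a_ib_i\le e^{hN+o(N)},\qquad a_ib_{i+1}\le e^{h(N-n)+o(N)}.$$
Let $q$ be the largest size of a subset of $\mathcal W_n$ that is resonant for $\{A_i'\}$, and take $T=e^{hn/(3B)}$. The first term in (4) is then $o(\#W)$, and the second gives $q\ge e^{2hn/3-o(n)}$. Different reduced words have different products, so we may take $c=h/2$. ∎

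The term $r-1$ cannot be dropped, since a rotation by an angle with cosine $3/5$ has a disc as its invariant body. The resonant alternative also occurs.

*Example 2:* Let $d\ge3$, and put $g(x)=(1,x,|x|^2)\in\mathbb R^d$ for $x\in[0,1]^{d-2}$. For each $a\in\{0,1\}^{d-2}$ there is a rational matrix $A_a$ with
$$A_a\,g(x)=g\big((x+a)/2\big).$$
This is the classical subdivision of a paraboloid. The convex hull $M$ of the points $\pm g(x)$ is invariant, and these points are exactly its extreme points.

The matrices are triangular with diagonal $(1,\frac12,\dots,\frac12,\frac14)$, so $r=1$. Add small rational multiples of the cyclic permutation matrix and of $\mathrm{diag}(1,\dots,d)$. The family becomes irreducible, while $M$ remains invariant and the rank remains 1. Here $\mathrm{ext}\,M$ has dimension $d-2$. All products of the $A_a$ preserve the flat on which the first coordinate equals 1.

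## V. APPROXIMATION BY POLYTOPES

Consider the following assumption.

**(A)** The family is algebraic, has an invariant body and has rank 1. Moreover, either $d=2$ or the family is nonresonant.

Call a set of words of equal length *thin* if their products are pairwise different and no three of them lie on a straight line. Any set of reduced words of equal length is thin. Under (A), a resonant subset of a thin set has at most two elements, by Definition 2 or by Lemma 1.

*Proposition 2:* Assume (A), and take $\kappa$ from (5). There is $\alpha\in(0,1)$, and for each $H$ there is $C$, such that the following holds. Let $W$ be a set of words of length $N$ satisfying (2) for one chain of norms. Suppose that, for each interval of positions, the subwords occupying it form a thin set. Then $\#W\le\exp(CN^\alpha)$.

*Proof:* After increasing $H$, condition (3) follows from (5). Let $p(N)$ be the largest possible size of $W$, over all chains with constant $H$. The subwords on any interval satisfy the same hypotheses for the corresponding part of the chain. Thus (4) holds with $q=2$, $a_i\le p(t_i)$ and $b_i\le p(N-t_i)$.

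Put $\beta=1/(16KB)$ and choose $\alpha\in(\frac12,1)$ with $2^{1-\alpha}\le1+\beta$. Take $C$ so large that the assertion holds for $N<N_0$ and that
$$5d^2(N+1)^s\le\exp(\beta CN^\alpha)\qquad\text{for all }N\ge1.$$

Let $N\ge N_0$, assume the assertion for smaller lengths, and write $z=CN^\alpha$. By the concavity of $t^\alpha$ and the inequality $n\ge N/(2K)$,
$$a_ib_i\le e^{(1+\beta)z},\qquad a_ib_{i+1}\le e^{(1+\beta)(1-\frac1{4K})z}.$$
Take $T=e^{2\beta z}$. Since $(2B+2)\beta\le1/(4K)$, inequality (4) gives
$$p(N)\le5d^2(N+1)^se^{(1-\beta)z}\le e^z.$$
This completes the induction. ∎

*Theorem 2:* Under assumption (A) there is $\alpha<1$ such that the following holds.

a) For every body $X$ there is $C$ such that, for all $N$, the body $\bar A^NX$ is the convex hull of at most $\exp(CN^\alpha)$ of the $s^N$ images $A_wX$.

b) For every invariant body $M$ there is $C$ such that, for all $\varepsilon\in(0,\frac12)$, the set $\mathrm{ext}\,M$ is covered by at most $\exp(C\ln^\alpha\frac1\varepsilon)$ balls of radius $\varepsilon$. In particular, its box and Hausdorff dimensions are zero. There is a polytope $P$ with at most that many vertices such that
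$$(1-\varepsilon)M\subset P\subset M.$$

*Proof:* If $c_1M\subset X\subset c_2M$, the same inclusions hold for every $\bar A^tX$. So the norms $\|\cdot\|_t$ with unit balls $\bar A^{N-t}X$ form a chain, with $H$ independent of $N$. By Lemma 3, each extreme point of $\bar A^NX$ comes from a reduced word, and for this word the left-hand side of (2) equals 1. Proposition 2 bounds the number of such words. This proves (a).

For $X=M$ the same argument gives
$$\#\mathcal W_n\le\exp(Cn^\alpha).\tag{7}$$
Now use (6) with $r=1$ and the least $n$ for which $\epsilon_n\le\varepsilon$. This gives the covering. To construct $P$, cover $\mathrm{ext}\,M$ by balls whose radius is a sufficiently small constant times $\varepsilon$. Choose an extreme point in each ball, and take the convex hull of these points and their opposites. ∎

*Corollary 1:* Let $M$ be an invariant body of an algebraic family in the plane. Then either $A_iM=\hat\rho M$ for some $i$, or $\mathrm{ext}\,M$ has box dimension zero. If the invariant body is unique up to dilation, then either it is an ellipse or $\mathrm{ext}\,M$ has box dimension zero.

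*Proof:* If $r=1$, apply Theorem 2. If $r=2$, then $|\det A_i|=1$ for some $i$, and comparing areas gives $A_iM=M$.

Suppose that $r=2$ and that $M$ is unique. Let $G$ be the group generated by the $A_i$ with $|\det A_i|=1$. If $G$ is infinite, its closure contains all rotations in a suitable basis, and $M$ is an ellipse.

Let $G$ be finite, and put $\mathcal B=\{gA_i:\ g\in G,\ |\det A_i|<1\}$. Let $M'$ be the convex hull of the origin and the images of $M$ under $\mathcal B$. Every $G$-invariant body between $M'$ and $M$ is invariant for $\mathcal A$.

If $M'\ne M$, choose an extreme point $z$ of $M$ outside $M'$ and a point $y\in\partial M$ outside $\pm Gz$. The invariant body
$$\mathrm{Conv}\,(M'\cup\pm Gy\cup\tfrac12M)$$
contains $y$ but not $z$, so it is not a dilation of $M$. This contradicts uniqueness. Hence $M'=M$, and $M$ is invariant for the algebraic family $\mathcal B$. This family has rank 1, so Theorem 2 applies. ∎

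*Remark 2:* The pair (1) satisfies (A) for every real $c\ne0$, because it is irreducible and no multiple of a nontrivial Jordan block maps a body onto itself. So the boundary of each of its invariant bodies consists of at most countably many segments and a set of dimension zero.

*Remark 3:* If $X$ is a polytope, Theorem 2(a) shows that under (A) the number of vertices of $\bar A^NX$ is subexponential in $N$, even when no vertices are discarded. Wu and He [11] study the related question of when the convex hull of an orbit has polynomially many vertices. Our method does not give a polynomial bound.

## VI. THE COMPLEXITY OF COMPUTING JSR

Using fewer vertices does not by itself make the algorithm of [1] subpolynomial, since it performs about $1/\varepsilon$ iterations. We instead construct short lists of almost extremal words, of length $O(\ln\frac1\varepsilon)$. We use two known ideas. The JSR of rank one operators is a maximal cycle mean [12], and extremal sequences can be closed into short cycles, as in [13], [8].

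*Theorem 3:* For a fixed family satisfying (A), there are $C$ and $\alpha<1$ such that its JSR can be computed with relative error $\varepsilon\in(0,\frac12)$ in at most $\exp(C\ln^\alpha\frac1\varepsilon)$ arithmetic operations and comparisons. For rational matrices the same bound holds for bit operations. The algorithm uses finitely many constants that depend on the family but not on $\varepsilon$.

For a nonzero matrix $Z$, choose an entry $Z_{ij}$ of largest modulus, and let $\tilde Z$ be the rank one matrix with entries $\tilde Z_{ab}=Z_{aj}Z_{ib}/Z_{ij}$. The entries of $Z-\tilde Z$ are, up to sign, $2\times2$ minors divided by $Z_{ij}$. Hence $|Z-\tilde Z|=O(\sigma_2(Z))$.

**The Algorithm.** Take $\kappa$ as in (5), with $e^{-\kappa}$ rational, and a sufficiently large $n_0$. Start from the list $S_0$ consisting of the empty word. The $n$th step has four parts.

1. Form the list $U_n$ of words of length $n$ whose prefix and suffix of length $n-1$ both belong to $S_{n-1}$.

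2. For each $w\in U_n$ compute
$$m(w)=\max\ \rho(\tilde A_w\tilde A_{v_2}\cdots\tilde A_{v_k})^{1/k}.$$
Here $\rho$ is the spectral radius, and the maximum is over $v_i\in U_n$ and $1\le k\le\min(\#U_n,e^{\kappa n})$. Put $m_n=\max_w m(w)$.

3. If $n\ge n_0$, mark the words with $m(w)<(1-e^{-2\kappa n})m_n$.

4. Mark each word whose product equals that of a lexicographically earlier word of $U_n$, or lies strictly between the products of two words of $U_n$. The unmarked words form $S_n$.

After $n=O(\ln\frac1\varepsilon)$ steps the algorithm returns $m_n^{1/n}$.

*Proof of Theorem 3:* The lists do not change when the family is multiplied by a positive scalar, so we may analyse them with $\hat\rho=1$. Since $\|\tilde A_v\|\le1+O(\epsilon_n)$, we have $m_n\le1+O(\epsilon_n)$. If $\tilde A_v=x_v\otimes u_v$, then
$$\rho(\tilde A_{v_1}\cdots\tilde A_{v_k})=\prod_{i=1}^k|u_{v_i}(x_{v_{i+1}})|,\qquad v_{k+1}=v_1.\tag{8}$$

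*Accuracy.* Fix a shift-invariant probability measure on $\Omega$. We show by induction that every word $w$ of length $n$ and of positive measure belongs to $S_n$. By the induction hypothesis all these words belong to $U_n$. They are reduced, so part 4 does not mark them.

Let $n\ge n_0$. By Poincaré's recurrence theorem for the $n$th power of the shift, there is a cycle $w=v_1,\dots,v_k$ of words of length $n$ in which every concatenation $v_iv_{i+1}$ has positive measure. After removing repetitions, $k\le\#U_n$ and $k\le\#\mathcal W_n$. By (7), $k\le e^{\kappa n}$ if $n_0$ is large enough.

Normalize $\|x_{v_i}\|=1$. From $\|A_{v_i}\|=\|A_{v_i}A_{v_{i+1}}\|=1$ we see that each $u_{v_i}$ has norm $1+O(\epsilon_n)$, and then that each factor in (8) equals $1+O(\epsilon_n)$. So $m(w)\ge1-O(\epsilon_n)$, and for large $n_0$ part 3 does not mark $w$. This completes the induction and also shows that $m_n=1+O(\epsilon_n)$. Thus $O(\ln\frac1\varepsilon)$ steps suffice.

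*Size of the lists.* Let $w\in S_n$ with $n\ge n_0$, and let the maximum $m(w)$ be attained on a cycle of length $k\le e^{\kappa n}$. Then
$$\big(1-O(e^{-2\kappa n})\big)^k\le m(w)^k\le\|\tilde A_w\|\,\big(1+O(\epsilon_n)\big)^{k-1}.$$
Hence $\|A_w\|\ge1-O(e^{-\kappa n})$, which is condition (2). Every subword of a listed word belongs to the list of its own length, and every list is thin by part 4. Proposition 2 gives $\#S_n\le\exp(Cn^\alpha)$.

*Cost.* We have $\#U_n\le s\,\#S_{n-1}$. By (8), part 2 asks for closed walks of largest weight and bounded length in a graph on $U_n$. Dynamic programming finds them in time polynomial in $\#U_n$. Roots are compared by raising to integer powers, and the final root is found by bisection. So each step takes time polynomial in $n$ and $\#U_n$. For rational matrices all numbers involved have bit length polynomial in the same quantities. ∎

The same cycles give a rate of convergence for the lower bounds obtained from spectral radii. The rate in [1] is $o(1/m)$. Morris [8] proved that for every finite family it is faster than any power of $1/m$. Under (A) we obtain an explicit bound of that kind.

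*Corollary 2:* Under assumption (A) there are $c>0$ and $\alpha<1$ such that, for all large $m$,
$$0\le\hat\rho-\max_{\ell\le m}\ \max_{w\in\{1,\dots,s\}^\ell}\rho(A_w)^{1/\ell}\le\exp\big(-c\ln^{1/\alpha}m\big).$$

*Proof:* The first inequality is standard. For the second, take a cycle $v_1,\dots,v_k$ from the accuracy part of the preceding proof. The product $\Pi=A_{v_1}\cdots A_{v_k}$ has length at most $n\exp(Cn^\alpha)$. It differs by $O(k\epsilon_n)$ from $\tilde A_{v_1}\cdots\tilde A_{v_k}$, whose spectral radius is $1+O(k\epsilon_n)$.

The spectral radius is Hölder continuous of order $1/d$ on bounded sets, and $k\epsilon_n\le e^{-3\kappa n}$. Therefore $\rho(\Pi)\ge1-O(e^{-3\kappa n/d})$. It remains to take the largest $n$ with $n\exp(Cn^\alpha)\le m$. ∎

*Remark 4:* The exponent $\alpha$ given by the proof is close to 1 and depends on the family. So Theorem 3 is an asymptotic statement for each fixed family, not a bound uniform over all inputs. The algebraic entries are needed only in Lemma 2. We do not know whether Theorem 1 and Corollary 1 hold for arbitrary real matrices.
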